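# How Much Memory Does Partial Permutation Synchronization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Shi and Lerman proposed MatchFAME as a memory-efficient method for partial permutation synchronization (PPS). They analyzed its first stage on cycle-verifiable viewing graphs with few corrupted triangles per edge. We determine how little memory any method can use for exact recovery under such conditions, when it reads the pairwise matches sequentially in an adversarial order.

Let $n$ be the number of images and $m\ge4$ the universe size. Fix a verifiability level $p<1$ and a corruption bound $0<\lambda\le p/4$, and let $n$ be large. With one pass, PPS needs $\Theta(n^2m\log m)$ bits, so storing the entire input is optimal. Full permutations need only $\tilde\Theta(n^2+n^{3/2}m)$ bits if decoding time is unrestricted. The separation persists under the exact hypotheses of their theorem: for $m\le\sqrt n/400$, partial permutations need $n^2m^{1-o(1)}$ bits and full ones need $\tilde O(n^2)$. With $T$ passes, the optimal memory for PPS is $\tilde\Theta(nm+n^{3/2}/T)$, provided that $T$ exceeds the number of distinct image sizes by a logarithmic factor. A polynomial-time algorithm attains this last bound.

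## 1. Introduction

Multi-image matching starts from keypoint matches between pairs of images, some of which are wrong, and seeks to label each keypoint by the scene point it depicts. If every image sees every point, the matches are permutations and the task is permutation synchronization (PS). If images see different points, it is partial permutation synchronization (PPS).

Memory is a main obstacle in large instances. With $n$ images and $m$ scene points, the input may contain about $n^2m$ matches, while the answer has at most $nm$ labels. Li, Shi and Lerman [1] designed MatchFAME to reduce memory. They report a working space of $O(n\max(m,n_E))$ words, where $n_E$ is the number of matched image pairs. This is cubic in $n$ on dense graphs, and it does not include the input. Their guarantee assumes that few triangles on each edge are corrupted, and that a proportion of the others pass through an image that sees everything seen by the two ends.

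Pairwise matches are produced one pair at a time, so it is natural to ask how many must be kept. Three features of the assumptions in [1] make this question delicate. First, they restrict corrupted triangles rather than corrupted edges, so most edges at an image may be wrong. Second, a pair of images may have a single common neighbor, which is hard to find without storing the graph. Third, partial permutations do not form a group, so a correct spanning tree does not determine the answer.

This work gives matching lower and upper bounds for one pass, and for sufficiently many passes. In particular, it shows that the missing group structure costs a polynomial factor in one-pass memory.

### 1.1. Related Works

The closest work is [1], which extends the cycle-edge message passing framework of Lerman and Shi [2] to PPS. FCC [3] saves memory by counting short paths between keypoints with sparse matrix products. The weak entropy-regularized relaxation of Lindsey and Shi [4] uses memory proportional to the number of observed matches. Huroyan and Lerman [5] prove recovery for the projected power method under random corruption, including partial permutations with a common visible support. We are not aware of an earlier memory lower bound under the assumptions of [1] or [2].

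PS instances are unique games. Streaming lower bounds for approximating the value of such games and related problems appear in [6, 7]. For a fixed alphabet these cannot exceed $\tilde O(n)$, since a sample of that size estimates the value. Here the ground truth need not maximize the number of satisfied edges, and the bounds are superlinear. The quadratic lower bound for detecting a triangle [8] does not apply either, since our inputs come with a strong promise. Indeed, Theorem 4 goes below it.

We borrow several tools. Theorem 1 uses the Ruzsa–Szemerédi graph [9] built from Behrend's sets [10]; see [11] for such graphs in streaming lower bounds. Theorem 3 reduces from set disjointness [12, 13], and hides a planted solution in the manner of Raz and Wigderson [14]. Our algorithms use the split into low-degree vertices and dominating pivots [15], sampling of violated constraints [16], and effective-resistance sampling [17] in its online form [18].

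### 1.2. Contributions of This Work

For fixed $0<p<1$ and $0<\lambda\le p/4$, for $m\ge4$ and for large $n$, we obtain the following worst-case memory in bits. Tildes hide powers of $\log(nm)$, and $\nu\le m$ bounds the number of distinct image sizes.

| | One pass | $T\ge C\nu\log(nm)$ passes |
|---|---|---|
| Full permutations ($\nu=1$) | $\tilde\Theta(n^2+n^{3/2}m)$ | $\tilde\Theta(nm+n^{3/2}/T)$ |
| Partial permutations | $\Theta(n^2m\log m)$ | $\tilde\Theta(nm+n^{3/2}/T)$ |

- We construct PPS instances that no one-pass method can compress by more than a constant factor. For $m\le\sqrt n/400$, the construction also meets the stricter corruption bound of [1], at a loss of $m^{o(1)}$.
- We show that full permutations can always be compressed to the smaller size in the table. This algorithm ends with an exhaustive search.
- We prove the multi-pass lower bound for every $T$, and match it in the stated range with a polynomial-time algorithm. On dense graphs with $m\le\sqrt n$, this replaces the cubic working space of [1] by $\tilde O(n^{3/2})$.

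## 2. Partial Permutation Synchronization with Limited Memory

Let $G=([n],E)$ be the viewing graph, $N(i)$ the set of neighbors of $i$, and $n_E=|E|$. Image $i$ has a set $I_i$ of $m_i\ge1$ keypoints. We call $m_i$ its *size* and put $M=\sum_i m_i$. An unknown map $h:\bigsqcup_i I_i\to[m]$ assigns scene points to keypoints. Its restriction $h_i$ to each $I_i$ is injective, and $U_i=h(I_i)$.

The true matching $X^*_{ij}$ sends $a\in I_i$ to $b\in I_j$ when $h(a)=h(b)$. For each edge we observe a partial injection $X_{ij}$ from $I_i$ to $I_j$, with inverse $X_{ji}$. The edge is *good* if $X_{ij}=X^*_{ij}$ and *bad* otherwise. PS is the case where every $m_i$ equals $m$ and every $X_{ij}$ is a bijection.

*Exact recovery* means labeling the keypoints, injectively on each image, so that equality of labels reproduces $X^*_{ij}$ on every edge. These are the matchings that MatchFAME aims to output. Any number of labels may be used.

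A *$T$-pass algorithm with memory $S$* knows $n$, $m$, the sizes $m_i$ and the parameters $\lambda,p$ of Definition 1 below. It reads the records $(ij,X_{ij})$ at most $T$ times, in an arbitrary fixed order. It keeps at most $S$ bits between records and computes its output from its final state. It *solves* a class of instances if it achieves exact recovery with probability at least $9/10$ for every instance and order. Our lower bounds allow unlimited time, scratch space and random bits.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3. Proposed Methods

### 3.1. Brief Review of Cycle Verifiability

For $ij\in E$, define
$$N_{ij}=N(i)\cap N(j),\qquad G_{ij}=\{k\in N_{ij}: ik,\ jk\text{ are good}\},$$
$$W_{ij}=\{k\in G_{ij}:U_k\supseteq U_i\cup U_j\}.$$
We call the elements of $W_{ij}$ the *witnesses* of $ij$.

**Definition 1.** An instance is *$(\lambda,p)$-admissible* if every edge satisfies
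$$N_{ij}\neq\emptyset,\qquad |G_{ij}|\ge(1-\lambda)|N_{ij}|,\qquad |W_{ij}|\ge p|G_{ij}|.$$

The last condition is $p$-cycle verifiability [1, Definition 1]. It is automatic for PS, where we simply say *$\lambda$-admissible*. Theorem 1 of [1] shows that CEMP-Partial, the first stage of MatchFAME, separates good and bad edges on admissible instances with
$$6em\lambda<(1-\lambda)^2p.\tag{1}$$
Our algorithms need only $\lambda\le p/4$, which (1) implies.

### 3.2. One Pass for Full Permutations

The first algorithm keeps the whole graph but few of its permutations. Write $t_e=|N_e|$. Call an edge *heavy* if $t_e>\sqrt n$ and *light* otherwise.

**Algorithm 1.**

1. Make each image a *pivot* independently with probability $\min\{1,C\log n/\sqrt n\}$. During the pass, store the adjacency matrix of $G$ and every $X_{ij}$ with a pivot end.
2. When $e$ arrives, compute its effective resistance $\rho_e$ in the unweighted graph read so far, including $e$. Round $\min\{1,C\sqrt n\,\rho_e\log n\}$ up to a power of two, $q_e$. Independently *sample* $e$ with probability $q_e$, and store $X_e$ and $q_e$ if it is sampled.
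3. After the pass, for each heavy edge $ij$, let $\hat X_{ij}$ be the most frequent value of $X_{kj}\circ X_{ik}$ over the pivots $k\in N_{ij}$.
4. Give each sampled light edge the weight $t_e/q_e$. Consider all bijections $\hat h_i:I_i\to[m]$ that reproduce $\hat X$ on the heavy edges. Output a choice that maximizes the weight of the sampled light edges on which it reproduces $X$.

### 3.3. Several Passes for Partial Permutations

We maintain a partition of the keypoints into *clusters*, initially singletons, and finally use the clusters as labels. Write $i\preceq k$ if the cluster of every keypoint of $i$ meets $I_k$. This relation is reflexive and transitive. An edge $ij$ is *settled* if $i\preceq k$ and $j\preceq k$ for some image $k$. We use two subroutines.

**Voting.** A *query* is a pair $(a,j)$ with $a\in I_i$ and $ij\in E$. Its answer is $X^*_{ij}(a)$, or "none" if this is undefined. A *list* for $ij$ is a superset of $W_{ij}$ that is contained in the neighborhood of one end, its *owner*.

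Given a stored list, one pass samples $Cp^{-2}\log M$ independent uniform elements $k$ of the list that are adjacent to the other end. A second pass reads $a'=X_{ik}(a)$, and $k$ abstains if this is undefined. A third pass reads the vote $X_{kj}(a')$, which may be "none". If the most frequent vote is a keypoint, we merge its cluster with that of $a$.

**Filtering.** Suppose that the records carry at most $M^2$ *items*. Each is open or closed depending on the partition, and merging never reopens an item. A round samples $CM\log M$ independent uniform open items in one pass, and then closes them by queries. Rounds repeat until no item is open.

The difficulty is to find lists that are short in total. The next algorithm does so by handling large images first.

**Algorithm 2.** For each image size $\ell$, in decreasing order, run the following phase.

1. *Classes.* Among the images of size $\ell$, take the edges $jk$ that are unsettled or satisfy $j\preceq k$. Compute their connected components, called *classes*.
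2. *Pivots.* In each class draw $s=\lceil C\sqrt n\log M\rceil$ pivots, uniformly with replacement.
3. *Alignment.* In each class $K$, attach every non-pivot that has a pivot neighbor in $K$ to one such neighbor. This gives at most $s$ stars, counting isolated pivots. Extend them to a spanning tree of $G[K]$. A star edge is owned by its pivot. Any other tree edge is owned by an end outside the stars if it has one, and by either end otherwise. For each unsettled tree edge, query all keypoints of one end, with list $N(\text{owner})\cap K$.
4. *Smaller images.* Run filtering on the items $(a,j)$ with $a\in I_i$, $ij\in E$ and $m_i<m_j=\ell$. An item is open if $ij$ is unsettled and the cluster of $a$ misses $I_j$. To close it, look for a pivot $j'$ adjacent to $i$ in the class $K$ of $j$. If there is one, query $(a,j')$ with list $N(j')\cap K$. Otherwise query $(a,j)$ with list $N(i)\cap K$.

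If the graph fits in memory, the phases are unnecessary.

**Algorithm 3.** Store $G$, and run filtering on the observed keypoint matches. A match $(a,b)$ on the edge $ij$ is closed if the clusters of $a$ and $b$ meet a common image. To close it, draw $Cp^{-1}\log M$ uniform elements $k\in N_{ij}$, and query $(a,k)$ and $(b,k)$ with list $N(k)$.

## 4. Lower Bounds and Theoretical Guarantees

The first theorem shows that partial permutations cannot be compressed in one pass.

**Theorem 1.** Let $m\ge4$, $0<\varepsilon\le1/4$ and $n\ge100/\varepsilon^2$. Every one-pass algorithm that solves the $(\varepsilon,1-\varepsilon)$-admissible PPS instances has
$$S\ \ge\ c\,e^{-C\sqrt{\log(1/\varepsilon)}}\;n^2m\log m .$$

For fixed $\lambda>0$ and $p<1$, take $\varepsilon=\min\{\lambda,1-p,1/4\}$. The bound then matches the $O(n^2m\log m)$ bits needed to store the input. Full permutations behave differently.

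**Theorem 2.** Let $m\ge2$ and $0<\lambda\le1/4$. Algorithm 1 solves the $\lambda$-admissible PS instances in one pass with
$$S\le C\left(n^2+n^{3/2}m\log m\,\log^2n\right).$$
If $n\ge C/\lambda^2$, every one-pass algorithm that solves them has
$$S\ge c\lambda^2\left(n^2+n^{3/2}m\log m\right).$$

The values $\lambda=1/(40m)$ and $p=1/2$ satisfy (1). Applying Theorems 1 and 2 with $\varepsilon=\lambda$ therefore gives a separation inside the class analyzed in [1].

**Corollary.** Let $4\le m\le\sqrt n/400$, $\lambda=1/(40m)$ and $p=1/2$. In one pass, admissible PPS instances require $c\,n^2m\,e^{-C\sqrt{\log m}}$ bits, whereas $O(n^2\log^3n)$ bits suffice for admissible PS instances.

The last two theorems concern several passes.

**Theorem 3.** Let $n\ge3$, $m\ge2$, $0<\lambda\le1/4$ and $T\ge1$. Every $T$-pass algorithm that solves the $\lambda$-admissible PS instances has
$$S\ge c\left(nm\log m+\lambda n^{3/2}/T\right).$$
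The same bound therefore holds for $(\lambda,p)$-admissible PPS instances, for every $p\le1$.

**Theorem 4.** Let $0<p\le1$ and $\lambda\le p/4$. Consider the $(\lambda,p)$-admissible PPS instances with at most $\nu$ distinct image sizes.

(a) For every $T\ge C\nu\log M$, Algorithm 2 solves them in $T$ passes with
$$S\le C\left(M/p^2+n^{3/2}/T\right)\log^3M.$$

(b) For every $\nu$, Algorithm 3 solves them in $C\log M$ passes with $S\le C(Mp^{-3}\log^4M+n_E\log n)$.

Both algorithms run in polynomial time, and their scratch space obeys the same bounds.

## 5. Conclusion

Under cycle verifiability with fixed parameters, a one-pass PPS method must in the worst case keep as many bits as the input, up to a constant factor. A PS method need not. With enough passes the two problems have the same memory up to logarithmic factors, namely the size of the answer plus $n^{3/2}/T$.

The results have limitations. The lower bounds use specially built graphs and an adversarial order. They do not apply to random order or to free random access to the input. As in [1], good edges are noiseless. We do not determine the sharp dependence on $\lambda$, and the last step of Algorithm 1 takes exponential time. Finally, the range $2\le T<C\nu\log M$ is open in general, although Theorem 4(b) is optimal up to logarithmic factors when $m\ge n$ and $T\ge C\log M$.

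---

# Supplemental Material

## A. Clarifications

### A.1. Why Theorem 1 Excludes $p=1$

Suppose that $p=1$ and $\lambda<1$. Given an edge $ij$, take $k\in W_{ij}$ and $l\in G_{ik}$. All three edges of the triangle $ikl$ are good, so $i\in G_{kl}=W_{kl}$. Hence $U_i\supseteq U_k\supseteq U_j$. By symmetry $U_i=U_j$. Thus $p=1$ forces all images of a connected component to see the same points.

### A.2. Two Facts on Communication

In each reduction, Alice's records precede Bob's, and each player uses lexicographic order. The players simulate the algorithm by exchanging its state. The first fact is the standard bound for the index problem.

**Lemma 1.** Let $\pi_1,\dots,\pi_D$ be independent and uniform on a set $\Sigma$ with $|\Sigma|\ge2$, and let $R$ be independent of them. Suppose that each $\pi_\gamma$ can be recovered with probability at least $9/10$ from $R$ and a common $S$-bit string $Z$. Then $S\ge0.4\,D\log_2|\Sigma|$.

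*Proof.* Fano's inequality gives $H(\pi_\gamma\mid Z,R)\le0.47+0.1\log_2|\Sigma|\le0.6\log_2|\Sigma|$. Moreover,
$$S\ge I(\pi_1,\dots,\pi_D;Z\mid R)\ge D\log_2|\Sigma|-\sum_\gamma H(\pi_\gamma\mid Z,R).\qquad\square$$

**Disjointness [12, 13].** Suppose that Alice and Bob hold subsets of $[D]$ with at most one common element. Any protocol with shared randomness that decides whether the sets are disjoint, with error at most $1/3$, communicates $\Omega(D)$ bits.

## B. Proof of Theorem 1

Alice writes about $n^2$ independent permutations on the edges of a graph. Bob then completes the instance so that one of them, of his choice, is the only link between two groups of images that see a certain part of the scene. All her other edges receive witnesses that do not create another link.

Put $\mu=\lfloor m/2\rfloor$, $r=\lceil1/\varepsilon\rceil$ and $w=\lfloor n/(26r)\rfloor$. Then $r\ge4$ and $n\ge64r^2$, so $w\ge2r+1$. By Behrend's theorem [10], there is a set $\Lambda\subseteq[r]$ with $|\Lambda|\ge c\,r\,e^{-C\sqrt{\log r}}$ in which $d'+d''=2d$ implies $d'=d''=d$.

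### B.1. Alice's Edges

The *left* images are $u_{x,s}$ and $u'_{z,s}$, and the *right* images are $v_{y,t}$, where
$$x\in[r],\quad z\in[3r],\quad y\in[2r],\quad s,t\in[w].$$
A *cell* is a set of $w$ images that differ only in the last index. There are $4r$ left cells and $2r$ right cells. Each of these images has keypoints $1,\dots,\mu$.

For each $\gamma=(x,d,s,t)\in[r]\times\Lambda\times[w]^2$, Alice holds an independent uniform permutation $\pi_\gamma$ of $[\mu]$. Set
$$i_\gamma=u_{x,s},\qquad i'_\gamma=u'_{x+2d,s},\qquad j_\gamma=v_{x+d,t}.$$
She inserts the edges $i_\gamma j_\gamma$ and $i'_\gamma j_\gamma$, both with matching $\pi_\gamma$ from left to right. Either edge determines $\gamma$, so no edge is used twice.

If $v_{y,t'}$ is adjacent to both $i_\gamma$ and $i'_\gamma$, then $y-x$ and $x+2d-y$ lie in $\Lambda$ and sum to $2d$. Hence $y=x+d$, and
$$i_\gamma\text{ and }i'_\gamma\text{ have at most }w\text{ common right neighbors.}\tag{2}$$

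### B.2. Bob's Edges

The remaining images have fixed names, independent of both inputs. There is a *bridge* $b_{\alpha\beta}$ for every left cell $\alpha$ and right cell $\beta$. There are also four sets $C_L,C_R,D_L,D_R$ of $4rw$ images each. So far we have used $22rw+8r^2\le26rw\le n$ images, and we add any others to $C_L$.

Images in $D_L\cup D_R$ have keypoints $1,\dots,2\mu$, and all others have keypoints $1,\dots,\mu$. Fix disjoint *blocks* of $w$ images: a block $D_\beta\subseteq D_L$ for each right cell $\beta$, and a block $D_\alpha\subseteq D_R$ for each left cell $\alpha$.

Bob holds an index $\gamma$. Write $i,i',j,\pi$ for $i_\gamma,i'_\gamma,j_\gamma,\pi_\gamma$, and call the other left and right images *ordinary*. Bob inserts:

1. all edges inside each of $C_L,C_R,D_L,D_R$;
2. all edges from $C_L$ to the ordinary left images, from $C_R$ to the ordinary right images, and from $C_L\cup C_R$ to the bridges;
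3. all edges from $b_{\alpha\beta}$ to the ordinary images of $\alpha$ and $\beta$;
4. all edges from each block to the ordinary images of its cell;
5. the edge $ii'$;
6. all edges from $i$ and $i'$ to $D_L$, and from $j$ to $D_R$.

On edges of types 1–5, the matching sends $a$ to $a$ whenever both keypoints exist. On edges of type 6 it sends $a$ to $\mu+a$. Bob needs none of Alice's permutations for this.

Define the ground truth as follows, where $a\in[\mu]$ in the last three lines:

- On ordinary images, bridges, $C_L$, $C_R$ and $D_L$, let $h$ be the identity.
- On $i$ and $i'$, let $h(a)=\mu+a$.
- On $j$, let $h(\pi(a))=\mu+a$.
- On $D_R$, let $h(a)=a$ and $h(\mu+\pi(a))=\mu+a$.

All of Bob's edges are good, and so are $ij$ and $i'j$. Alice's other edges may be bad.

### B.3. Admissibility

**Lemma 2.** Every edge $e$ satisfies $W_e\ne\emptyset$ and $|W_e|\ge r\,|N_e\setminus W_e|$.

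*Proof.* Let $u$ be an ordinary image of the left cell $\alpha$, and $v$ an ordinary image of the right cell $\beta$. Apart from Alice's edges, the adjacencies are as follows.

- The image $u$ is adjacent to $C_L$, $D_\alpha$ and the bridges $b_{\alpha\beta'}$.
- The image $v$ is adjacent to $C_R$, $D_\beta$ and the bridges $b_{\alpha'\beta}$.
- The images $i,i'$ are adjacent to each other and to $D_L$, and $j$ is adjacent to $D_R$.

An image of $D_L$ or $D_R$ has at most $w+2$ neighbors outside its clique. The following table covers every edge.

| Edge | Witnesses | Further common neighbors |
|---|---|---|
| $uv$ | $b_{\alpha\beta}$ | none |
| $iv$, $i'v$ | the $w$ images of $D_\beta$ | at most one, from $\{i,i'\}$ |
| $uj$ | the $w$ images of $D_\alpha$ | none |
| $ij$, $i'j$ | the third image of $\{i,i',j\}$ | none |
| $ii'$ | the $4rw$ images of $D_L$ | at most $w$, by (2) |
| type 3 | $C_L$ or $C_R$, at least $4rw$ images | at most $w$, from the opposite cell |
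| type 4 | the other $w-1$ images of the block | at most two, from $\{i,i'\}$ or $\{j\}$ |
| type 6, or inside $D_L$ or $D_R$ | at least $4rw-2$ images of the clique | at most $w+2$ |
| an end in $C_L\cup C_R$ | all common neighbors | none |

For the last row, an image of $C_L$ or $C_R$ and its neighbors all see exactly $[\mu]$, and all edges among them are Bob's. The clique supplies at least one common neighbor. The lemma now follows from $w-1\ge2r$ and $4rw-2\ge r(w+2)$. $\square$

### B.4. Conclusion of Theorem 1

Lemma 2 gives $|W_e|\ge(1-\varepsilon)|N_e|>0$ for every edge, so the instance is $(\varepsilon,1-\varepsilon)$-admissible. Alice's state does not depend on $\gamma$. From it, Bob recovers $X^*_{ij}=\pi_\gamma$ with probability at least $9/10$. Lemma 1 yields
$$S\ge0.4\,r|\Lambda|w^2\log_2(\mu!)\ge c\,e^{-C\sqrt{\log(1/\varepsilon)}}\,n^2m\log m.\qquad\square$$

## C. Proof of Theorem 2

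In this section and the next, $r=\lceil1/\lambda\rceil$ and all keypoint sets are identified with $[m]$. Thus $X^*_{ij}=h_j^{-1}\circ h_i$.

### C.1. Encoding Bits in the Viewing Graph

The following construction also serves for Theorem 3. Take an integer $b\ge1$, a prime $q\ge2br$ and an injection $\iota:[b]\times\{0,1\}\times[r]\to\mathbb F_q$. The *core* consists of the $2brq$ images in $[b]\times\{0,1\}\times[r]\times\mathbb F_q$. Each pair $(y,z)\in\mathbb F_q^2$ defines a *line* $L$ with points
$$v_L(x,\sigma,t)=\big(x,\sigma,t,\ y+z\,\iota(x,\sigma,t)\big).$$
Distinct lines share at most one point. We call $\sigma$ the *side* of the point.

For each line, Alice holds a set $A_L\subseteq[b]$ and a function $\sigma_L:[b]\to\{0,1\}$. The points $v_L(x,\sigma_L(x),t)$ with $x\in A_L$ and $t\in[r]$ are the *centers* of $L$. She joins each such center to all other points of $L$ on its side. She also joins it to the points of $L$ on the opposite side that have the same $t$. Her edges carry the identity.

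Bob holds a family of lines, with a set $B_L\subseteq[b]$ for each. Fix a transposition $\tau$. For each of his lines he takes a new image $z_L$, and joins it to every $v_L(x,\sigma,t)$ with $x\in B_L$, using the matching $\tau^\sigma$. The remaining images form a set $Z$. He makes $Z$ a clique and joins it to the whole core, using the identity.

**Lemma 3.** Suppose that $|Z|\ge r$, and that $A_L\cap B_L$ is a single element $x_L$ for each of Bob's lines. Let $h_{z_L}=\tau^{\sigma_L(x_L)}$, and let $h$ be the identity on all other images. Then the instance is $\lambda$-admissible.

*Proof.* Only edges at the images $z_L$ can be bad. An edge with an end in $Z$ lies in a triangle, and none of its triangles contains such an image. A core edge lies on one line, so it has at most one common neighbor of the form $z_L$. It also has at least $r$ good triangles through $Z$.

It remains to consider an edge $z_Lv$. All neighbors of $z_L$ lie on $L$, so every edge between two of them contains a center of $L$. The only centers adjacent to $z_L$ are the $r$ points $v_L(x_L,\sigma_L(x_L),t)$, and their edges to $z_L$ are good.

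If $v$ is not one of these centers, then $N_{z_Lv}$ is a nonempty set of them, and all its triangles are good. If $v$ is one of them, then $N_{z_Lv}$ has $r|B_L|-1$ points on the side of $v$, all of which lie in $G_{z_Lv}$. It has $|B_L|$ further points. The bad fraction is $|B_L|/((r+1)|B_L|-1)\le1/r$. $\square$

Now take $b=1$ and a prime $q\in[n/(8r),n/(4r)]$. Since $n\ge C/\lambda^2$, such a prime exists and $q\ge2r$. Alice has $A_L=\{1\}$ and an independent uniform bit $\sigma_L(1)$ on each of the $q^2$ lines. Bob has one line, with $B_L=\{1\}$. Then $|Z|\ge n/2-1\ge r$, and exact recovery reveals $\sigma_L(1)$. Lemma 1 gives
$$S\ge0.4\,q^2\ge c\lambda^2n^2.\tag{3}$$

### C.2. Encoding Permutations

Let $g=\lfloor\sqrt{n/5}/r\rfloor\ge2$. Take disjoint sets $V$ and $Y$ of $rg^2$ images each, and split $Y$ into groups $Y_1,\dots,Y_g$ of size $rg$. The set $Z$ of remaining images satisfies $|Z|\ge2r^2g^2+2$.

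For each $v\in V$ and $\gamma\in[g]$, Alice holds an independent uniform permutation $\pi_{v,\gamma}$ of $[m]$. She joins $v$ to all of $Y_\gamma$ with this matching.

Bob holds a pair $(v,\gamma)$. He makes $Y_\gamma$ a clique and joins each other group to it by a perfect matching of images. He also makes $Z$ a clique and joins it to all of $(V\setminus\{v\})\cup Y$. His edges carry the identity.

Let $h_v=\pi_{v,\gamma}$, and let $h$ be the identity elsewhere. Then Bob's edges and the edges from $v$ to $Y_\gamma$ are good. We check three cases.

**Case I: $vy$ with $y\notin Y_\gamma$.** The only common neighbor is the partner of $y$ in $Y_\gamma$, and it lies in $G_{vy}$.

**Case II: $vy$ with $y\in Y_\gamma$.** The other $rg-1$ images of $Y_\gamma$ lie in $G_{vy}$, and there are $g-1$ further common neighbors.

**Case III: an edge $e$ not containing $v$.** At least $|Z|-2\ge2r^2g^2$ images of $Z$ lie in $G_e$, and at most $2rg^2$ common neighbors lie outside $Z$.

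The instance is therefore $\lambda$-admissible, and exact recovery reveals $\pi_{v,\gamma}$. By Lemma 1,
$$S\ge0.4\,rg^3\log_2(m!)\ge c\lambda^2n^{3/2}m\log m.$$
Together with (3), this proves the lower bound.

### C.3. Cuts Weighted by Triangle Counts

For $Y\subseteq[n]$, let $\partial Y$ be the set of edges with exactly one end in $Y$, and put $t(\partial Y)=\sum_{e\in\partial Y}t_e$. Let $\chi_e=1$ for good edges and $\chi_e=-1$ for bad edges. Let $\xi_e$ indicate that Algorithm 1 samples $e$.

**Lemma 4.** With probability at least $0.99$, every cut $\partial Y$ that has no heavy edge satisfies
$$\sum_{e\in\partial Y}\chi_e\,\xi_e\,t_e/q_e\ \ge\ t(\partial Y)/4.$$

*Proof.* A triangle on an edge $e\in\partial Y$ has exactly one other edge $f\in\partial Y$. If $e$ is bad, the vertex opposite $f$ lies in $N_f\setminus G_f$. Hence
$$\sum_{\text{bad }e\in\partial Y}t_e\le\sum_{f\in\partial Y}|N_f\setminus G_f|\le\lambda\,t(\partial Y).$$
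Since $\lambda\le1/4$, it follows that
$$\sum_{e\in\partial Y}\chi_et_e\ge t(\partial Y)/2.\tag{4}$$

Let $b_e$ be the signed incidence vector of $e$, let $\mathcal L=\sum_{e\in E}t_eb_eb_e^\top$, and put $A_e=t_e\mathcal L^{+/2}b_eb_e^\top\mathcal L^{+/2}$. Here $\mathcal L^{+/2}$ is the square root of the pseudoinverse. The matrices $A_e$ are positive semidefinite and their sum is a projection. All weights $t_e$ are at least $1$, so Rayleigh monotonicity gives $b_e^\top\mathcal L^+b_e\le\rho_e$. Thus $\|A_e\|\le\sqrt n\,\rho_e$ for light edges.

The order of the records is fixed, so the numbers $q_e$ are deterministic. The matrices $F_e=\chi_e(\xi_e/q_e-1)A_e$, for light $e$, are therefore independent with mean zero. If $q_e=1$, then $F_e=0$. Otherwise $\|A_e\|/q_e\le\delta:=1/(C\log n)$. Consequently $\|F_e\|\le\delta$ and $\|\sum_e\mathbb EF_e^2\|\le\delta\|\sum_eA_e\|\le\delta$.

Under these bounds, the matrix Bernstein inequality [19, Theorem 1.4] states that
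$$\Pr\Big(\Big\|\sum_eF_e\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2}{2\delta+2\delta x/3}\Big).$$
At $x=1/4$ this is at most $0.01$ for large $C$. Outside this event, evaluate the quadratic form of $\sum_eF_e$ at $\mathcal L^{1/2}\mathbf 1_Y$. For every cut with no heavy edge we obtain
$$\Big|\sum_{e\in\partial Y}\chi_e(\xi_e/q_e-1)t_e\Big|\le t(\partial Y)/4.$$
Combining this with (4) proves the lemma. $\square$

### C.4. Conclusion of Theorem 2

*Correctness.* For a heavy edge $ij$, at least three quarters of the more than $\sqrt n$ common neighbors $k$ give $X_{kj}\circ X_{ik}=X^*_{ij}$. Chernoff and union bounds show that, with probability at least $0.99$, step 3 is correct on all heavy edges. Assume this event and that of Lemma 4. Then $h$ is feasible in step 4.

Let $\hat h$ be any feasible labeling, and partition the images by the value of $\hat h_i\circ h_i^{-1}$. The labeling $\hat h$ reproduces $X^*_{ij}$ exactly when $i$ and $j$ are in the same part. In particular, no heavy edge crosses the partition.

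An edge inside a part contributes equally to the scores of $h$ and $\hat h$. A crossing good edge counts for $h$ and not for $\hat h$. A crossing bad edge can at worst count for $\hat h$ alone. Therefore
$$\operatorname{score}(h)-\operatorname{score}(\hat h)\ \ge\ \frac12\sum_{\text{parts }Y}\ \sum_{e\in\partial Y}\chi_e\xi_et_e/q_e.$$
By Lemma 4 this is positive if any edge crosses. Every maximizer thus achieves exact recovery.

*Memory.* Let $f$ be the number of maximal spanning forests of the graph read so far, so that $1\le f\le n^n$. At most $n-1$ arriving edges join two components. These have $\rho_e=1$ and leave $f$ unchanged. For every other edge, Kirchhoff's theorem gives
$$\rho_e=1-f_{\rm old}/f_{\rm new}\le\ln(f_{\rm new}/f_{\rm old}).$$
Hence $\sum_e\rho_e\le n+n\ln n$.

In expectation, steps 1 and 2 thus store $O(n^{3/2}\log^2n)$ records of $O(m\log m+\log n)$ bits each. We halt if their number exceeds $100$ times this bound, which has probability at most $0.01$. Adding the adjacency matrix and using $n^{3/2}\log^3n=O(n^2)$ gives the stated memory. $\square$

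## D. Proof of Theorem 3

First take the complete graph with no bad edge. Let $h_1$ be the identity, and let the other $h_i$ be independent and uniform. The final state reveals each $h_i=X^*_{i1}$, so Lemma 1 gives
$$S\ge0.4(n-1)\log_2(m!).$$
This proves the theorem if $n<256r^2$, since then $\lambda n^{3/2}\le20n$.

Otherwise choose a prime $q\in[\sqrt n/4,\sqrt n/2]$ and put $b=\lfloor q/(2r)\rfloor\ge2$. Use the construction of §C.1, with Bob holding all $q^2$ lines. The core and the images $z_L$ number at most $n/2$, so $|Z|\ge r$.

Take a disjointness instance on $D=q^2(b-1)$ elements. Split it into sets $A^0_L,B^0_L\subseteq[b-1]$, one pair for each line. Using shared independent uniform permutations $\phi_L$ of $[b]$, the players set
$$A_L=\phi_L(A^0_L\cup\{b\}),\qquad B_L=\phi_L(B^0_L\cup\{b\}).$$
Alice chooses the functions $\sigma_L$ independently and uniformly.

The players simulate the algorithm and return its final state to Alice, using at most $2TS$ bits. For each $L$, Bob reads the output matching on the first edge of $z_L$. He sends Alice the bit $\hat\sigma_L$, which is $0$ if this matching is the identity and $1$ otherwise. Alice accepts if $\hat\sigma_L=\sigma_L(\phi_L(b))$ for every $L$.

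**Case I: the sets are disjoint.** Lemma 3 applies with $x_L=\phi_L(b)$. Alice accepts with probability at least $9/10$.

**Case II: $A^0_L\cap B^0_L=\{x\}$ for some $L$.** The stream need not be admissible, but the simulation is still defined. Composing $\phi_L$ with the transposition of $x$ and $b$ changes neither $A_L$ nor $B_L$.

Condition on all the sets $A_{L'},B_{L'}$, all the functions $\sigma_{L'}$, and the algorithm's random bits. Then $\hat\sigma_L$ is fixed, while $\phi_L(b)$ is uniform on the two elements of $A_L\cap B_L$. With probability $1/2$, the function $\sigma_L$ differs on these two elements. In that event Alice accepts with conditional probability at most $1/2$. Overall she accepts with probability at most $3/4$.

A constant number of repetitions decides disjointness with error at most $1/3$. Therefore
$$2TS+q^2\ge cD\ge c\lambda n^{3/2}.$$
The first bound of this section gives $q^2\le n\le CS$, so $TS\ge c\lambda n^{3/2}$. Averaging the two lower bounds on $S$ proves the theorem. $\square$

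## E. Proof of Theorem 4

Every edge has a witness, so we may assume that $p\ge1/n$. The algorithms make polynomially many randomized decisions. We show that each fails with probability at most $M^{-C'}$, conditionally on no earlier failure, where $C'$ can be made arbitrarily large. A union bound then gives success with probability at least $9/10$. A run that exceeds its memory or pass budget halts.

Call a partition *sound* if $h$ is constant on each cluster. Correct answers to queries preserve soundness.

### E.1. Voting and Filtering

**Lemma 5.** Given a list, voting answers a query incorrectly with probability at most $M^{-C'}$.

*Proof.* An image of $G_{ij}$ either abstains or votes correctly. A witness never abstains, and every witness belongs to the list. Score a sample $1$ for a correct vote, $-1$ for a wrong vote and $0$ for an abstention. The total score of the candidates is at least
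$$|W_{ij}|-|N_{ij}\setminus G_{ij}|\ge\big(p(1-\lambda)-\lambda\big)|N_{ij}|\ge\tfrac p2|N_{ij}|.$$
There are at most $|N_{ij}|$ candidates, so a sample has mean score at least $p/2$. By Hoeffding's inequality, $t$ samples have a nonpositive total with probability at most $e^{-tp^2/8}$. A positive total means that the correct answer wins. $\square$

**Lemma 6.** Except with probability $M^{-C'}$, a filtering round that closes its sample at least halves the number of open items.

*Proof.* Fix a partition that leaves more than half of the currently open items open. It closes all of $Q$ sampled items with probability at most $2^{-Q}$. There are at most $M^M$ partitions, and $Q=CM\log M$. $\square$

Filtering thus ends after $O(\log M)$ rounds.

### E.2. Settled Edges and Short Lists

Suppose that the partition is sound, that $h(a)=h(b)$, and that the clusters of $a$ and $b$ both meet an image $k$. Since $h_k$ is injective, the two clusters coincide. This observation has two consequences.

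(i) On a settled edge $ij$, the clusters reproduce $X^*_{ij}$.

(ii) If $ij$ is settled and $U_i\subseteq U_j$, then $i\preceq j$.

The *level* of an edge $ij$ is $\max(m_i,m_j)$. Call $ij$ a *twin edge* if $U_i=U_j$.

**Lemma 7.** Suppose that the partition is sound, and that at the start of phase $\ell$ all edges of level above $\ell$ are settled. Then the classes are the components of the graph of twin edges on the images of size $\ell$.

Moreover, let $ij$ be unsettled at some time in this phase, with $m_i\le m_j=\ell$, and let $K$ be the class of $j$. Then $U_i\subseteq U_j$ and $W_{ij}\subseteq K$. In particular, $N(i)\cap K$ and $N(j)\cap K$ are lists for $ij$.

*Proof.* Let $k\in W_{ij}$. Since $U_k\supseteq U_j$, we have $m_k\ge\ell$. If $m_k>\ell$, then $ik$ and $jk$ are settled. By (ii), $i\preceq k$ and $j\preceq k$, so $ij$ would be settled. Hence $m_k=\ell$ and $U_k=U_j\supseteq U_i$. In particular, $jk$ is a twin edge.

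Now consider an edge between two images of size $\ell$. If it is unsettled, it is a twin edge by the inclusion just proved. If it is settled, then by (ii) and soundness it is a twin edge exactly when its ends are related by $\preceq$. So step 1 selects exactly the twin edges, and the first paragraph gives $W_{ij}\subseteq K$. $\square$

**Lemma 8.** Let $n_\ell$ be the number of images of size $\ell$. Except with probability $M^{-C'}$, the distinct lists that phase $\ell$ can use have total length at most $3s\,n_\ell$.

*Proof.* An image with more than $|K|/\sqrt n$ neighbors in a class $K$ has no pivot neighbor there with probability at most $e^{-s/\sqrt n}$. Exclude this event for the at most $n^2$ pairs of an image and a class.

Fix $K$. Its lists are of three kinds.

- At most $s$ lists are owned by pivots.
- At most $s-1$ lists serve tree edges that join two stars, since these edges form a forest on the stars.
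- Every other list is owned by an image with no pivot neighbor in $K$. There are at most $n$ of these, each of length at most $|K|/\sqrt n$.

Lists of the first two kinds have length at most $|K|$. The total is at most $(2s+\sqrt n)|K|\le3s|K|$. Summing over the classes proves the lemma. $\square$

### E.3. Conclusion of Theorem 4(a)

*Correctness.* We show by induction that phase $\ell$ settles all edges of level $\ell$.

The queries of step 3 have valid lists by Lemma 7. Afterwards, the two ends of every tree edge are related by $\preceq$ in both directions. For tree edges that were already settled, this follows from (ii). By transitivity,
$$j\preceq j'\quad\text{for all }j,j'\text{ in the same class.}\tag{5}$$
This settles every remaining edge between two images of size $\ell$.

Consider an open item $(a,j)$ in step 4, with $a\in I_i$. If a pivot $j'$ is used, then $ij'$ is also unsettled. Otherwise there would be an image $k$ with $i\preceq k$ and $j\preceq j'\preceq k$, and $ij$ would be settled. In both branches of step 4, Lemma 7 therefore shows that the list is valid and that the answer is a keypoint. After the merge the cluster of $a$ meets $I_j$, by (5), so the item is closed.

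When no item is open, each edge $ij$ with $m_i<m_j=\ell$ is settled or satisfies $i\preceq j$. In the second case it is settled too. This completes the induction, and (i) gives exact recovery.

*Passes and memory.* Fix an integer $B\ge1$. Finding the classes, stars and trees takes $O(1)$ passes and $O(n)$ words. Step 3 makes at most $M$ queries, and a filtering round makes $O(M\log M)$. For each such set of queries, $O(1)$ passes find the owners and the lengths of the required lists.

Pack the distinct lists greedily into batches, closing a batch once its length reaches $3sn/B$. Each batch has length at most $3sn/B+n$. By Lemma 8 there are at most $1+Bn_\ell/n$ batches. Each takes one pass to load and three to vote. The total number of passes is thus
$$O\Big(\sum_\ell(1+Bn_\ell/n)\log M\Big)=O\big((\nu+B)\log M\big).$$

Take $B=\lfloor T/(C\log M)\rfloor\ge\nu$, with $C$ large enough that this total is at most $T$. A batch occupies $O(n^{3/2}\log^3M/T+n\log n)$ bits. The partition, queries and votes occupy $O(Mp^{-2}\log^3M)$ bits. All tests, including whether an edge is settled, are polynomial-time searches over the stored data and the current record. $\square$

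### E.4. Conclusion of Theorem 4(b)

A uniform element of $N_{ij}$ is a witness with probability at least $3p/4$. Except with probability $M^{-C'}$, one of the images $k$ drawn for a sampled match $(a,b)$ is therefore a witness. The two queries make the clusters of $a$ and $b$ meet $I_k$, which closes the match. By Lemmas 5 and 6, after $O(\log M)$ passes the partition is sound and all observed matches are closed.

Let $ij\in E$, $a\in I_i$ and $b\in I_j$. If $h(a)\ne h(b)$, soundness puts $a$ and $b$ in different clusters. If $h(a)=h(b)$, take a witness $k$ of $ij$ and the keypoint $a'\in I_k$ with $h(a')=h(a)$. The edges $ik$ and $jk$ are good, so $(a,a')$ and $(a',b)$ are observed matches and are closed. The observation at the start of §E.2 puts $a$, $a'$ and $b$ in one cluster. This is exact recovery.

The graph occupies $O(n_E\log n)$ bits. A round makes $O(Mp^{-1}\log^2M)$ queries, each using $O(p^{-2}\log^2M)$ bits, and all steps take polynomial time. $\square$
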